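# The Retrieval Capacity of Normalised Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many of the $N$ most relevant tokens of a long context a Transformer can be guaranteed to retrieve when attention outputs are read at finite resolution. For a decoder-only model with $D$ layers, $H$ heads per layer and context length $L$, with the query placed last, the answer is
$$\Theta\big(\min\{N,\ D+D^2H/\log L\}\big).$$
The upper bound allows arbitrary width, positional encodings and feed-forward maps. It covers every normaliser of the form $F/\sum F$, as well as Sparsemax and Entmax. Ordinary dot-product heads attain it. In particular, with fewer than $c\log L/D$ heads per layer, the capacity is exactly one token per layer. For a single layer, complete retrieval takes on the order of $N^2\log L$ heads, up to a factor $\log N$. One head with a saturating normaliser retrieves all $N$ tokens, so the normalisation rule is responsible for these limits.

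## 1 Introduction

An attention head [1] compresses its context into one weighted average. When many tokens compete for the same unit of weight, their individual contributions become too small to read [2]. Mudarisov, Burtsev, Petrova and State [3] proposed to treat a head as a selector of finite resolution, and asked how many of the top $N$ tokens it keeps distinguishable. By assuming that heads act independently, they estimated that $H$ heads cover a fraction $1-(1-p)^H$ of these tokens. They recommended sparse or length-aware normalisers and left the interaction of heads for future work. The underlying question is how many relevant tokens a whole network can retrieve when its heads and layers cooperate optimally.

**Capacity as a guarantee.** We perturb each head output by a vector of norm at most $\varepsilon$ and count the top tokens that the network finds on every input. We place no restriction on its size. The results are:

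1. **Capacity law.** In long contexts the capacity is $\Theta(\min\{N,D+D^2H/\log L\})$ (Theorem 1). The constants do not depend on width, resolution or normaliser.
2. **Coverage law.** For one layer, missing at most $r$ of the top $N$ tokens takes $N^2\log L/(r+1)$ heads, up to a factor $O(\log N)$ (Theorem 2). The missed fraction decays like $1/H$.
3. **Origin of the limit.** The limit disappears if individual attention weights are capped. It also disappears in contexts shorter than about $(H/\varepsilon)^D$ (Proposition 1).

The upper bound applies to the full self-attention stack, in which context tokens exchange information at every layer. To our knowledge it is the first bound for top-$N$ retrieval that is tight jointly in depth, head count and context length. All proofs are in Appendix A.

## 2 Theoretical Analysis

Throughout, $\log$ is the base-2 logarithm and $c,C$ are positive absolute constants.

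**Task.** The input is a context $x_1,\dots,x_L\in\{\pm1\}^d$, with $L\ge2$, followed by a query $x_{L+1}=q\in\{\pm1\}^d$. Position $i\le L$ has score
$$\operatorname{sc}(i)=\langle q,x_i\rangle-i/L,$$
where the second term only breaks ties. For $1\le N\le L$, let $I_N$ be the set of the $N$ positions of highest score.

**Normalisers.** Let $\varphi:(-\infty,0]\to[0,1]$ be nondecreasing and 1-Lipschitz, with $\varphi(0)=1$ and $\varphi(u)\le e^u$. Real logits $l_j$ receive the weights
$$\alpha_j=\varphi(l_j-\tau),\qquad\text{where }\tau\ge\max_jl_j\text{ is chosen so that }\sum_j\alpha_j=1.\tag{1}$$
The threshold $\tau$ exists by continuity, and the weights are unique by monotonicity.

Softmax is the case $\varphi(u)=e^u$. Since our logits are arbitrary, this case contains every rule $F(l_j,\theta)/\sum_iF(l_i,\theta)$ with $F>0$, which is the framework of [3]. The function $F$ may depend on $L$, as in Scalable-Softmax [4]. The choices $\varphi(u)=(1+u/p)_+^p$ with $p\ge1$ give Sparsemax [5] and $\alpha$-Entmax for $1<\alpha\le2$ [6].

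**Networks.** Position $i$ starts in the state $z_i^0=(i,x_i)$. In layer $t\le D$, head $h\le H$ at position $i$ assigns to each $j\le i$ a logit $l_{t,h}(z_i^{t-1},z_j^{t-1})$ and a value $v_{t,h}(z_j^{t-1})$. Values lie in the unit ball of a Euclidean space of any dimension. We call this list of logit–value entries a *row*. Its output is $s_h=\sum_j\alpha_jv_j$, and the next state is
$$z_i^t=g_t(z_i^{t-1},\tilde s_1,\dots,\tilde s_H),\qquad\|\tilde s_h-s_h\|_2\le\varepsilon.\tag{2}$$
Here $\varepsilon\in(0,1/4]$ is the resolution. The state spaces and the maps $l,v,g$ are arbitrary. A *run* is any choice of the vectors $\tilde s_h$ allowed by (2). The answer is a set of at most $N$ positions, computed from $z_{L+1}^D$.

The **capacity** $N_*$ is the largest integer such that some network answers with at least $N_*$ members of $I_N$, on every input and in every run.

A head can overlook information in two ways. Fix $\eta\in(0,1)$ and $w\ge1$. A *bundle* is a nonempty set $E$ of at most $w$ entries. Its *strength* $\sigma(E)$ is the least $\sigma\ge\max_{j\in E}l_j$ with $\sum_{j\in E}\varphi(l_j-\sigma)=\eta$. This does not depend on the rest of the row. Put
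$$m=\lceil3/\eta\rceil,\qquad\delta=\begin{cases}1&\text{for softmax,}\\ \eta/(2w)&\text{otherwise,}\end{cases}\qquad J=\big\lceil\delta^{-1}\ln(w/\eta)\big\rceil.\tag{3}$$

**Lemma 1.** *(a) A bundle $E$ has total weight at most $\eta$ in any row that also contains either*

- *one bundle of strength at least $\sigma(E)+J\delta$ (domination), or*
- *$m$ bundles, disjoint from $E$ and from each other, of strength at least $\sigma(E)-\delta$ (crowding).*

*(b) If two rows share entries that carry weight at least $1-\kappa$ in each, their outputs differ by at most $2\kappa$.*

Crowding is the familiar vanishing of attention. To resist it, a head must give relevant tokens a logit advantage over less relevant ones. These advantages accumulate along the ranking, until one relevant token dominates another.

### 2.1 Capacity analysis

Let $\Lambda=NH\log L/\varepsilon$, and let $C_0$ be a sufficiently large absolute constant.

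**Assumption 1 (Token dimension).** $d\ge C_0\log L$.

**Assumption 2 (Long context).** For softmax, and hence for all rules $F/\sum F$, we assume $L\ge\Lambda^{C_0D}$. For the other normalisers in (1), we assume $L\ge\Lambda^{C_0D^2}$.

At fixed depth, this allows $N$, $H$ and $1/\varepsilon$ to grow as small powers of $L$.

**Theorem 1.** *Under Assumptions 1–2,*
$$c\min\Big\{N,\ D+\frac{D^2H}{\log L}\Big\}\ \le\ N_*\ \le\ \min\Big\{N,\ D\Big\lceil\frac{CDH}{\log L}\Big\rceil\Big\}.$$

For the upper bound, we first find $L^{\Omega(1)}$ highly relevant tokens that cannot discover one another before the query arrives. An adversary then decides, layer by layer, which of them are present. By conceding $k$ top tokens in a layer, it hides roughly a $2^{-O(H/k)}$ fraction of the others from all $H$ heads. It survives $D$ layers when $k$ is of order $DH/\log L$, and concedes $Dk$ tokens in total.

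**Corollary 1.** *Under Assumptions 1–2:*

*(i) **Few heads.** If $H\le c\log L/D$, then $N_*=\min\{N,D\}$, which one head already attains.*

*(ii) **Complete retrieval.** Let $2\le D<N$. Retrieving all of $I_N$ requires $H\ge cN\log L/D^2$. It is possible with $CN\log L/D^2$ dot-product heads per layer, of dimension $O(d+N\log L)$.*

Depth helps in two ways. It provides more heads in total, and it lets later heads mask the tokens already found, which would otherwise dominate them.

### 2.2 Multi-head coverage

A single layer has no earlier findings to mask. It retrieves half of $I_N$ with $O(N\log L)$ heads, but the last few tokens cost much more.

**Theorem 2.** *Let $D=1$ and $N\ge2$, and let $0\le r<N/2$ be an integer. Under Assumptions 1–2,*
$$H\ge\frac{CN^2\log L}{r+1}\quad\Longrightarrow\quad N_*\ge N-r\quad\Longrightarrow\quad H\ge\frac{cN^2\log L}{(r+1)\log N}.$$

Thus, up to a factor $O(\log N)$, the missed fraction is $N\log L/H$ until it falls below $1/N$. By Corollary 1(ii), a second layer reduces the cost of complete retrieval from nearly quadratic to linear in $N$.

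### 2.3 Origin of the limit

**Proposition 1.** *(i) If $L<(H\lfloor1/(2\varepsilon)\rfloor)^D$, then $N_*=N$.*

*(ii) Replace (1) by the saturating rule $\alpha_j=N^{-1}(1+e^{\tau-l_j})^{-1}$, with $\tau\in\mathbb R$ chosen so that the weights sum to one. If $\varepsilon\le1/(2N)$, then one head in one layer retrieves all of $I_N$, for every $L$.*

Part (i) shows that a long-context condition exponential in $D$ is necessary. Part (ii) separates normalisers at equal resolution: one saturating head does what takes $\Omega(N^2\log L/\log N)$ softmax or Sparsemax heads.

## 3 Discussion

Three lines of earlier work are closest.

1. *Selection by attention heads.* Dispersion is studied in [2], and geometric and empirical notions of capacity in [3, 7]. Yu, Jiang, Bao and Li [8] show that a softmax attention layer cannot retrieve the $k$-th largest value efficiently. Other bounds on what a few heads can do in one layer appear in [9, 10].
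2. *Lower bounds for Transformers.* Communication arguments bound the product of head count, width and precision, for one layer [11] and for multi-layer decoders [12]. They impose no constraint at unrestricted width. Hahn [13] applied restrictions to hard attention, and Beame and Håstad [14] applied them to parallel machines with unrestricted local computation. Our Lemma 2 adapts this method to soft attention, using a variant of priority sampling [15].
3. *Group testing.* Our one-layer construction is the standard random selector, which generalises superimposed codes [16, 17]. The multi-layer construction combines the shortlists of two-stage testing [17] with the removal of identified items, as in [18]. The counting step in Theorem 2 follows the private-subset argument for cover-free families [19, 20]. Such families have also been used to route information between attention heads [21].

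The new steps are the reduction from arbitrary normalised networks to ordered set systems, and the matching bounds for adaptive retrieval that produce the factor $D^2$.

The formula $1-(1-p)^H$ of [3] is a valid coverage estimate for randomly chosen heads on a fixed input. The heads of Lemma 5(b) achieve it in expectation with $p=1/(eN)$. Theorem 2 shows that no fixed collection of heads achieves such decay on all inputs. Our capacity is a worst-case decoding guarantee, so it does not contradict the GPT-2 measurements in [3].

The analysis has limits. It uses the fact that the query comes last. Resolution means tolerance to every perturbation of norm $\varepsilon$, which differs from a fixed floating-point rounding rule. The constants are large, and we report no experiments. We have not closed the factor $\log N$ in Theorem 2; the same factor separates the classical bounds for cover-free families.

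## 4 Conclusions

In long contexts, normalised attention can guarantee $\Theta(\min\{N,D+D^2H/\log L\})$ of the top $N$ tokens. No increase in width improves this.

**Practical takeaways.** For guaranteed retrieval in this regime, doubling the depth is worth as much as quadrupling the heads, up to constants. Sparsemax, Entmax and length-dependent temperatures leave the law unchanged. Capping individual weights, as in the projection layer of [22], removes the limit.

**Future directions.** It remains to determine the capacity when the query precedes the context, and to decide whether Sparsemax needs the stronger form of Assumption 2.

## Appendix A. Theory justification

We use two known results.

**Bernstein's inequality in Hilbert space [23].** If $\xi_j$ are independent and centred, $\|\xi_j\|\le1$ and $\sum_j\mathbb E\|\xi_j\|^2\le K$, then
$$\Pr\Big(\Big\|\sum_j\xi_j\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2K+2a/3}\Big).$$

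**Switching lemma ([24], in the canonical-tree form of [25]).** A *$p$-restriction* leaves each Boolean variable free with probability $p$ and otherwise fixes it uniformly, independently across variables. Consider an ordered list of conjunctions, each with at most $S$ literals, and let $p<1/9$. Except with probability $(9pS)^k$, after a $p$-restriction some decision tree of depth at most $k$ finds the first satisfied conjunction or reports that there is none.

Constants in $O(\cdot)$ are absolute and independent of $C_0$. By Assumption 2, each quantity $\Lambda^{O(D)}$ below is at most any prescribed small power of $L$, once $C_0$ is large. Also $L$ is large and $D\le\log L$.

### A.1 Proof of Lemma 1

(a) Suppose $E$ has weight greater than $\eta$. Then $\tau<\sigma(E)$.

Any bundle $E'$ in the row has all its logits at most $\tau$, so $\eta\le we^{\tau-\sigma(E')}$. Hence $\sigma(E')\le\tau+J\delta<\sigma(E)+J\delta$, which excludes domination.

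If $\sigma(E')\ge\sigma(E)-\delta$, then $\tau<\sigma(E')+\delta$. So $E'$ has weight at least $\eta/e$ for softmax, and at least $\eta-w\delta=\eta/2$ otherwise. Therefore $m$ disjoint such bundles would have total weight greater than one, which excludes crowding.

(b) In the row with the larger threshold, every shared entry has the smaller of its two weights. Subtract the contribution of these smaller weights from both outputs. Each remainder is a nonnegative combination of values with total mass at most $\kappa$. ∎

### A.2 Isolating relevant tokens

A *candidate* $u=(a_u,y_u)$ consists of a position $a_u\le L$ and a token $y_u$. For a set $P$ of candidates with distinct positions, $x^P$ denotes the context $x$ with $y_u$ substituted at $a_u$ for every $u\in P$.

**Lemma 2.** *Under Assumptions 1–2, let $n=N(9H/\varepsilon)^D$. For every network there are a context $x$, a query $q$ and a set $U$ of at least $\frac12L^{1/20}$ candidates with the following properties.*

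*(i) $\langle q,y_u\rangle>\langle q,x_i\rangle$ for all $u\in U$ and $i\le L$.*

*(ii) There are pairwise disjoint sets of context positions $T_u\ni a_u$, of size at most $w=\Lambda^{O(D)}$. Every context position has a fixed sequence of "off" states, and every position in a set $T_u$ also has a fixed sequence of "on" states. For each $P\subseteq U$ with $|P|\le n$, some run on $x^P$ has the on states in $\bigcup_{u\in P}T_u$ and the off states at all other context positions.*

*Proof.* Only context positions are considered here. Their states do not depend on $q$.

**Step 1: a sampled network.** Define a *$K$-sample* of a row as follows. For each entry $j$, draw $K$ independent shifts $\zeta_{j,r}\le0$ with distribution function $\varphi$. Give the pair $(j,r)$ the priority $l_j-\zeta_{j,r}$. Keep the $K$ pairs of highest priority, breaking ties by index.

For vectors $v_j$ in the unit ball that are independent of the shifts, and for $0<\kappa\le1$,
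$$\Pr\Big(\Big\|\frac1K\sum_{(j,r)\text{ kept}}v_j-\sum_j\alpha_jv_j\Big\|>\kappa\Big)\le4e^{-\kappa^2K/10}.\tag{4}$$
Indeed, let $G$ be the set of pairs with priority at least $\tau$. Each $(j,r)$ belongs to $G$ independently with probability $\alpha_j$. Outside an event of the stated probability, Bernstein's inequality bounds both $\|\sum_Gv_j-K\sum_j\alpha_jv_j\|$ and $\big||G|-K\big|$ by $\kappa K/2$. The sample and $G$ are nested, which gives (4).

Put $\eta_0=\varepsilon/(8n)$, $K=\lceil200\varepsilon^{-2}\ln L\rceil$ and $K'=\lceil50\eta_0^{-2}\ln L\rceil$. For each layer, head and position, draw independent shifts for a *working* $K$-sample and an *audit* $K'$-sample. Use the same shifts on all inputs.

The *sampled network* takes $\tilde s_h$ to be the average of the values in the working sample. The *record* of a position consists of its states in all layers, together with the indices and states in all its audit samples.

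**Step 2: records become shallow decision trees.** Fix the shifts and two tokens at each position. Contexts are then indexed by $\omega\in\{0,1\}^L$. Let $S=\lceil10\log L\rceil$. Suppose each state in layer $t-1$ is computed by a decision tree of depth at most $S$. This holds for $t=1$.

Fix a position $i$, a leaf of its tree, a head and one of the two sample types. Each triple consisting of $j\le i$, a shift index $r$ and a leaf of $j$'s tree has a definite priority. It also specifies a conjunction of at most $S$ literals. List these conjunctions by decreasing priority, with the same tie-breaking rule. The sample consists of the first $K$, or $K'$, satisfied ones.

Apply a $1/(18S)$-restriction, and use the switching lemma with depth $3S$ on every suffix of every list. There are at most $2L^2HK'2^{2S}$ suffixes, and each fails with probability at most $2^{-3S}$. If none fails, we can find each sample one element at a time. The new states then have depth at most $4SHK$, and each audit sample has depth at most $4SK'$.

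Next apply a $1/(72SHK)$-restriction, and use the switching lemma on the list of leaves of each new state's tree. All new states return to depth $S$, except with probability $L2^{-S}$.

After $D$ layers we have applied a $p$-restriction with $p=\Lambda^{-O(D)}$. Except with probability $L^{-2}$, every record is then computed by a tree of depth at most $S'=\Lambda^{O(D)}$.

**Step 3: two substitutions rarely interact.** Draw the shifts, a uniform context $x$ and two uniform candidates, all independently. Consider the four contexts obtained by making neither, either or both substitutions. Call the pair *good* if the following hold.

- **(G1)** The positions differ, and on these four contexts each record depends on at most one of the two substitutions.
- **(G2)** On all four contexts, every working average is within $\varepsilon/2$ of the output of its row.
- **(G3)** Take two of the contexts that differ by one substitution, and a layer-$t$ row in either one. If the positions whose layer-$(t-1)$ states differ between the two contexts carry weight greater than $\eta_0$ in this row, then its audit sample contains one of them.

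Condition on the earlier layers and apply (4), using the values for (G2) and an indicator for (G3). Together these two properties fail with probability at most $L^{-2}$.

For (G1), the positions coincide with probability $1/L$. Conditional on their being distinct, the experiment can be generated as follows. Draw two independent uniform tokens at each position, apply the restriction of Step 2, and complete it to a uniform $\omega$. Then choose two distinct free coordinates uniformly, and let the substitutions flip them. If fewer than two coordinates are free, choose among all coordinates. At least $pL/2$ coordinates are free, except with probability $e^{-pL/8}$.

If a tree depends on both flips, then one flipped coordinate lies on the path of $\omega$. The other lies on that path or on the path taken after the first flip. This leaves at most $4S'^2$ ordered pairs for each record. A union bound over the $L$ records gives
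$$\Pr(\text{the pair is not good})\le\Lambda^{O(D)}/L\le L^{-1/2}.\tag{5}$$

Let $T_u$ be the set of positions whose records differ between $x$ and $x^{\{u\}}$. One flip changes a record only if it lies on the path of $\omega$. The same experiment therefore gives $\mathbb E|T_u|\le2S'/p+1=\Lambda^{O(D)}$.

**Step 4: choosing the query.** Draw $q$ uniformly, independently of $x$ and the shifts. Let $\gamma=5\sqrt{\ln L/d}$. Draw $\lceil L^{1/20}\rceil$ candidates with independent uniform positions. Each coordinate of each $y_u$ agrees with the corresponding coordinate of $q$ independently with probability $(1+\gamma)/2$.

By Hoeffding's inequality, except with probability $2/L$, all $\langle q,x_i\rangle$ are at most $2\sqrt{d\ln L}$ and all $\langle q,y_u\rangle$ are at least $3\sqrt{d\ln L}$. This gives (i).

Each $y_u$ is marginally uniform. A pair $(y,y')$ has density $\prod_{j\le d}(1+\gamma^2y_jy'_j)$ relative to the uniform law. The second moment of this density is $(1+\gamma^4)^d\le L^{1/10}$, by Assumption 1. By (5) and Cauchy–Schwarz, each pair fails to be good with probability at most $L^{-1/5}$. Hence all pairs are good, except with probability $O(L^{-1/10})$.

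By Markov's inequality, $\sum_u|T_u|$ is at most twice its mean with probability at least $1/2$. Fix an outcome with all these properties, and let $U$ be the half of the candidates with the smallest sets $T_u$. These sets have size $\Lambda^{O(D)}$. They are disjoint by (G1), and $a_u\in T_u$ by (i).

**Step 5: combining substitutions.** The off states are those of the sampled network on $x$. The on states in $T_u$ are its states on $x^{\{u\}}$. Fix $P$ with $|P|\le n$ and assign states as in (ii). The initial states are those of $x^P$. We check that every transition satisfies (2).

Fix a position $i$, a layer and a head. Let $Q=\{u\}$ if $i\in T_u$ for some $u\in P$, and let $Q=\varnothing$ otherwise. Call the row of the sampled network on $x^Q$ the *reference row*. For $u'\in P\setminus Q$, call its row on $x^{Q\cup\{u'\}}$ the *$u'$-row*. Call the row formed from the assigned states the *combined row*.

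By (G1), passing from the reference row to the $u'$-row switches $T_{u'}$ to its on states and changes no other state. It also leaves the record of $i$ unchanged. So neither audit sample contains a position whose state changed. By (G3), the changed entries have weight at most $\eta_0$ in each of these two rows.

The combined row makes all these changes at once. Call an entry *common* if no $u'$ changes it. Common entries have weight at least $1-n\eta_0$ in the reference row.

Among the reference row and the $u'$-rows, take one with the largest threshold $\bar\tau$. In this row, the non-common entries inherited from the reference row have weight at most $n\eta_0$, and its new entries have weight at most $\eta_0$. So its common entries have weight at least $1-2n\eta_0$.

If the combined row has threshold at most $\bar\tau$, its common entries have at least this weight too. Otherwise, the new entries of each $u'$ weigh no more than in the $u'$-row, hence at most $n\eta_0$ in total. In both cases Lemma 1(b) shows that the combined and reference outputs differ by at most $4n\eta_0=\varepsilon/2$.

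By (G2), the working average of the reference row is therefore an allowed $\tilde s_h$ for the combined row. Choosing it for every head produces the assigned next state of $i$. ∎

### A.3 From logits to set systems

**Lemma 3.** *Let $U$ be a finite ordered set with functions $\sigma_1,\dots,\sigma_H:U\to\mathbb R$. Let $\delta>0$, and let $m,J,\nu,B$ be positive integers with $B\ge Hm$ and $|U|\ge4\nu HJB$. There are blocks $V_1<\dots<V_\nu$ of $B$ elements each, patterns $A(u)\subseteq[H]$ for their elements, and sets $Z_j\subseteq U$ with $Z_j>V_j$ and $m\le|Z_j|\le Hm$, such that:*

*(i) if $u\in V_j$ and $h\notin A(u)$, then at least $m$ elements $z\in Z_j$ satisfy $\sigma_h(z)\ge\sigma_h(u)-\delta$;*

*(ii) if $u'\in V_i$, $u\in V_j$, $i<j$ and $h\in A(u')\cap A(u)$, then $\sigma_h(u')\ge\sigma_h(u)+J\delta$.*

*Proof.* Take $\nu HJ+1$ consecutive intervals of $2B$ elements. For $0\le j\le\nu HJ$, let $\theta_h(j)$ be the $m$-th largest value of $\sigma_h$ in the intervals after the $j$-th. It is nonincreasing in $j$.

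In each interval $j\le\nu HJ$, delete for every $h$ the $m$ elements with largest $\sigma_h$, and keep $B$ of the rest. A kept element $u$ satisfies $\sigma_h(u)\le\theta_h(j-1)$. Define
$$A(u)=\{h:\sigma_h(u)>\theta_h(j)+\delta\}.$$
Let $Z_j$ collect, for each $h$, the $m$ elements with largest $\sigma_h$ in the later intervals. This gives (i).

Call interval $j$ *$h$-active* if $h$ belongs to the pattern of one of its kept elements. In that case $\theta_h(j-1)>\theta_h(j)+\delta$.

Choose intervals greedily from the left. After choosing one, discard the next $J-1$ $h$-active intervals, for each $h$ in which the chosen interval is active. Each step uses at most $HJ$ intervals, so we can choose $\nu$ of them.

Suppose $u'$ and $u$ are kept elements of chosen intervals $i<j$, and both patterns contain $h$. At least $J-1$ $h$-active intervals lie strictly between them, so
$$\sigma_h(u')>\theta_h(i)+\delta\ge\theta_h(j-1)+J\delta\ge\sigma_h(u)+J\delta.$$
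Relabel the kept parts of the chosen intervals as $V_1,\dots,V_\nu$. ∎

**Lemma 4.** *Let $A_1,\dots,A_M$ be subsets of an $H$-element set, and let $k\ge1$ be an integer. There are index sets $X,Y$ with*
$$|X|\le k,\qquad|Y|\ge\frac{M\,2^{-36H/k}}{H+1},$$
*such that $i\le j$ for all $i\in X$ and $j\in Y$, and $A_j\subseteq\bigcup_{i\in X}A_i$ for all $j\in Y$.*

*Proof.* If $k\le36$, let $Y$ index the most frequent set and let $X=\{\min Y\}$.

If $k\ge H$, mark each index whose set contains an element not seen earlier. Cutting just before each mark gives at most $H+1$ segments. Let $Y$ be the longest segment, and let $X$ be the marks at or before its start.

For $36<k<H$, use induction on $H$. Among the first $\lceil M/2\rceil$ sets, repeatedly pick one that has more than $4H/k$ elements outside the union of those already picked. This stops after fewer than $k/4$ picks. Let $R$ be their union.

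*Case $|R|\ge H/2$.* Apply the induction hypothesis to the last $\lceil M/2\rceil$ sets with $R$ removed, using the remaining budget of at least $3k/4$. Add the picks to the resulting $X$. Then $|Y|\ge\frac12M2^{-24H/k}/(H+1)$, which suffices since $H>k$.

*Case $|R|<H/2$.* Discard the picks. Let $b=H-|R|>H/2$, and let $R'$ be a uniformly random set of $\lfloor b/2\rfloor$ elements outside $R$. Each of the first $\lceil M/2\rceil$ sets has some number $a\le4H/k<b/4$ of elements outside $R$. It lies in $R\cup R'$ with probability
$$\prod_{i=0}^{a-1}\frac{\lfloor b/2\rfloor-i}{b-i}\ge4^{-a}\ge2^{-8H/k}.$$
So for some $R'$, at least $M2^{-9H/k}$ sets lie in $R\cup R'$, which has at most $3H/4$ elements. Apply the induction hypothesis to this subsequence with budget $k$. It retains a fraction at least $2^{-27H/k}/(H+1)$. ∎

### A.4 Proof of Theorem 1: upper bound

Fix a network and apply Lemma 2. Order the candidates by decreasing score. Let
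$$k=\lceil7200DH/\log L\rceil,\qquad n_t=N(9H/\varepsilon)^{D-t}.$$
We show that $N_*\le Dk$, and may assume $k\le N$.

We construct disjoint sets $P_t$ of committed candidates and $U_t$ of undecided ones, starting from $P_0=\varnothing$ and $U_0=U$. A *$t$-completion* is a set $P_t\cup Y$ with $Y\subseteq U_t$ and $|Y|\le n_t$. We maintain the following invariant:

> All $t$-completions have size at most $n_0$. They admit runs that have the context states of Lemma 2 and one common state $z_{L+1}^t$.

It holds for $t=0$. Assume it for $t-1$.

**Bundles.** Since $z_{L+1}^{t-1}$ is fixed, each candidate $u$ determines two bundles in each layer-$t$ row of the last position. They consist of the entries of $T_u$ in the off states and in the on states. Use (3) with $\eta=\varepsilon/(2n_t)$ and the bound $w$ from Lemma 2. Then $m\le7n_t/\varepsilon$. Also $J\le\log L$ for softmax, and $J\le\Lambda^{O(D)}$ in general.

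For each head, permanently discard the $m$ undecided candidates with the strongest off bundles. These candidates stay off. Their bundles therefore crowd the off bundle of every remaining undecided candidate.

**Hiding the on bundles.** Apply Lemma 3 to the remaining candidates, with $\sigma_h(u)$ the strength of the on bundle of $u$ in head $h$, and with
$$\nu=\big\lceil2(H+1)2^{36H/k}\big\rceil,\qquad B=\Big\lfloor\frac{|U_{t-1}|}{8\nu HJ}\Big\rfloor.$$
The size conditions are checked below.

Apply Lemma 4 to the resulting sequence of $\nu B$ patterns. It gives a set $X_t$ of at most $k$ candidates. It also gives at least $2B$ candidates, none preceding a member of $X_t$, whose patterns are covered by those of $X_t$. At least $B$ of these lie in blocks strictly after all of $X_t$. So one such block $V_j$ contains at least $B/\nu$ of them.

Let $U_t$ consist of these members of $V_j$, and put $P_t=P_{t-1}\cup X_t\cup Z_j$. Since $n_t+k+Hm\le n_{t-1}$, every $t$-completion is a $(t-1)$-completion.

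Take $u\in U_t$ and a head $h$. If $h\notin A(u)$, the on bundle of $u$ is crowded by those of $Z_j$. If $h\in A(u)$, it is dominated by that of a member of $X_t$.

Compare the rows for $P_t$ and for a completion $P_t\cup Y$. They differ only in the bundles of $Y$. By Lemma 1(a), these have total weight at most $n_t\eta=\varepsilon/2$ in each row. By Lemma 1(b), the outputs differ by at most $\varepsilon$. We may therefore give the network the output for $P_t$ in every completion. This proves the invariant for $t$.

**Sizes.** Each step gives
$$|U_t|\ge\frac B\nu\ge\frac{|U_{t-1}|}{400H^3J\,2^{72H/k}}.$$
By the choice of $k$, $2^{72DH/k}\le L^{1/100}$. The product of the $D$ factors $400H^3J$ is $\Lambda^{O(D)}$ for softmax and $\Lambda^{O(D^2)}$ in general. By Assumption 2 it is at most $L^{1/100}$. Inductively, all the numbers $|U_t|$ and $B$ are at least $\frac12L^{3/100}$. This exceeds $2Hm$ and $2N$, and justifies each use of Lemma 3.

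**The answer.** All $D$-completions can be made to produce the same answer, which contains at most $N$ positions. Choose a set $Y$ of $N$ candidates in $U_D$ whose positions are not in it. On $x^{P_D\cup Y}$, the members of $Y$ outrank all committed sets $Z_j$ and all unsubstituted tokens. So $I_N$ lies among the positions of $Y\cup X_1\cup\dots\cup X_D$. The answer contains at most $Dk$ of these. ∎

### A.5 Proof of Theorem 1: lower bound, and Corollary 1

**Lemma 5.** *For every normaliser (1) and $\varepsilon\le1/4$, dot-product heads achieve the following.*

*(a) One head per layer retrieves the top $\min\{N,D\}$ positions.*

*(b) For $0\le r<N$, one layer with $H\ge3N^2\ln(2L)/(r+1)$ misses at most $r$ members of $I_N$.*

*(c) For $2\le D\le\min\{N,\log L\}$, at most $225N\log L/D^2$ heads per layer, of dimension $O(d+N\log L)$, retrieve all of $I_N$.*

*Proof.* Context positions keep their initial states. Their values encode $(i,x_i)$ by unit vectors at pairwise distance at least one, which is possible in dimension $O(d+\log L)$. The last position stores $q$ and everything it learns.

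Given a nonempty *pool* of context positions, use the logits
$$\beta\big(\operatorname{sc}(i)-(2d+2)\mathbf 1[i\notin\text{pool}]\big),\qquad\beta=L\ln(16L),$$
and give the query entry a lower logit than all of these. Larger penalties outside the pool work equally well. The best position in the pool, its *winner*, leads by at least $\beta/L$. Since $\varphi(u)\le e^u$, it has weight at least $15/16$. The perturbed output is within $3/8$ of its value, so the network identifies the winner and its score. Empty pools are ignored.

(a) In each layer, use the pool of all positions not yet found. One-hot positional features implement this penalty as a dot product.

(b) Put each position in each of $H$ pools independently with probability $1/N$. Fix an $N$-set of positions and $r+1$ of its members. With probability at least $(r+1)/(eN)$, a given pool meets the $N$-set in a single position and this position is one of the $r+1$. There are at most $(2L)^N$ choices of the two sets. By a union bound, some collection of pools succeeds for every choice. With these pools, all but at most $r$ members of $I_N$ are winners. Return the best $N$ winners.

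(c) Put
$$D'=\lfloor D/2\rfloor,\quad\rho=\lceil4\log L/D'\rceil,\quad g=\lceil4N/D'\rceil,\quad H=\rho g,\quad R=HD'.$$
Then $H\le225N\log L/D^2$.

Each of the first $D'$ layers performs $\rho$ *trials*. A trial assigns every position a group in $[g]$ and a cell in $[4R]$, both fixed in advance. A position is *blocked* in the trial if it shares its cell with a winner from an earlier layer. The trial uses $g$ heads, whose pools are the unblocked positions of each group. The penalty needs one key coordinate for group membership and $4R$ for the cell.

There are at most $R$ winners. Let $W_t$ be the set of members of $I_N$ that win in layer $t$. Winners are blocked in later layers, so $\sum_t|W_t|\le N$. Call a non-winner *suspect* if, in every trial of every layer $t$, it is blocked or shares a group with a member of $W_t$.

We claim that some assignment leaves fewer than $R$ suspects on every input. Choose all groups and cells independently and uniformly. Fix a possible list of winners and sets $W_t$ with $\sum_t|W_t|\le N$. There are at most $(2L+2)^R$ possibilities. Conditional on the assignments of the listed winners, each other position is suspect independently with probability at most
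$$\prod_{t\le D'}\Big(\frac14+\frac{|W_t|}g\Big)^\rho\le\Big(\frac14+\frac N{gD'}\Big)^{\rho D'}\le L^{-4},$$
by the arithmetic–geometric mean inequality. The union bound $(2L+2)^RL^RL^{-4R}<1$ proves the claim.

For each non-winner $i$, the network computes the least score $b_i$ among the winners of the pools containing $i$, with $b_i=\infty$ if there are none. Then $b_i\ge\operatorname{sc}(i)$. Let $b_*$ be the $N$-th highest score. Every non-winner in $I_N$ has $b_i\ge b_*$, and every non-winner with $b_i\ge b_*$ is suspect. So the $R$ non-winners with largest $b_i$ include all remaining members of $I_N$.

The next $D'$ layers read these positions, one per head. Position $a$ is read with the logits $\beta(2ai-i^2)$. Return the best $N$ positions seen. ∎

To finish Theorem 1, let $N'=\min\{N,\lfloor D^2H/(225\log L)\rfloor\}$. If $N'\le D$, Lemma 5(a) gives the lower bound. Otherwise retrieve the top $N'$ positions by (c) when $D\ge2$. When $D=1$, retrieve at least half of them by (b) with $r=\lfloor N'/2\rfloor$. ∎

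For Corollary 1(i), the ceiling in Theorem 1 equals one, and Lemma 5(a) attains the bound. For (ii), $D\lceil y\rceil\ge N>D$ implies $y>1$ and hence $y\ge N/(2D)$. Apply this with $y=CDH/\log L$. Sufficiency is Lemma 5(c). ∎

### A.6 Proof of Theorem 2

The first implication is Lemma 5(b). For the second, suppose a network always misses at most $r$ members of $I_N$, and put $r'=2r+1$.

Since $N-r\ge2$ and $N-r>N/2$, Theorem 1 gives $H\ge cN\log L$. This suffices if $N<4r'$, so assume $N\ge4r'$.

Follow the single step of Section A.4 up to the use of Lemma 3, now with $\nu=\lceil L^{1/100}\rceil$. The size conditions hold by Assumption 2, and $B\ge m\ge N$.

Scan the candidates in the blocks in order. Pick a candidate whenever its pattern has more than $4H/N$ heads outside the patterns already picked. There are fewer than $N/4$ picks. Hence some stretch of at least $\nu/N$ consecutive blocks contains none. Let $X_0$ be the picks before this stretch, and let $A_0$ be the union of their patterns. Throughout the stretch, $|A(u)\setminus A_0|\le4H/N$.

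Put $k=\lfloor N/(2r')\rfloor$ and $f=\lceil4H/(Nk)\rceil$. We claim that
$$\frac\nu N\le\sum_{i\le f}\binom Hi.\tag{6}$$

Suppose not. Consider the family of sets of at most $f$ heads that are contained in a pattern seen so far. It cannot grow at every block of the stretch. Let $V_j$ be a block at which it does not grow, and let $Y$ consist of any $r'$ members of $V_j$.

For $u\in Y$, split $A(u)\setminus A_0$ into at most $k$ sets of size at most $f$. Each lies in a pattern from an earlier block. Add the corresponding candidates to $X_0$. This gives a set $X$ in earlier blocks whose patterns cover those of $Y$, with
$$|X|+|Y|\le N/4+r'k+r'\le N.$$

As in Section A.4, the contexts with substitutions $X\cup Z_j$ and $X\cup Z_j\cup Y$ admit runs with the same answer. In the second context, all positions of $Y$ belong to the top $N$. In the first, none does, because $|Z_j|\ge m\ge N$. The union of the two top-$N$ sets therefore has at least $N+2r+1$ elements. An answer of size at most $N$ misses more than $r$ members of one of them. This contradiction proves (6).

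By Assumption 2, $\nu/N\ge L^{1/200}>H+1$, so $f\ge2$. It follows that
$$\frac{4H}{N^2}\le f\le\frac{8H}{Nk}\le\frac{32Hr'}{N^2}.$$
Since $f\le H$, the right side of (6) is at most $(eH/f)^f\le N^{2f}$. Taking logarithms gives
$$\frac{\log L}{200}\le\frac{64H(2r+1)\log N}{N^2},$$
which is the required bound. ∎

### A.7 Proof of Proposition 1

(i) Let $k=\lfloor1/(2\varepsilon)\rfloor$. Keep the position index in every state, and give distinct states orthonormal values. A head can approximate uniform attention on any prescribed set of at most $k$ visible positions arbitrarily well. Two different assignments of states to these positions give averages at distance at least $\sqrt2/k>2\varepsilon$. So the head recovers all their states.

Suppose each position knows the last $W$ tokens up to and including its own. Position $i$ reads the existing positions $i-jW$ for $0\le j<Hk$, and then knows the last $HkW$ tokens. After $D$ layers the last position knows the whole input.

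(ii) Use the logits $\beta\operatorname{sc}(i)$, the logit $-\beta(d+2)$ for the query entry, and orthonormal values indexed by position. As $\beta\to\infty$, the weights tend to $1/N$ on $I_N$ and to zero elsewhere, uniformly over the finitely many inputs. The limiting outputs for distinct sets $I_N$ are at distance at least $\sqrt2/N>2\varepsilon$. So for large $\beta$ the perturbed output determines $I_N$. ∎
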